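# Optimal Convergence Rates of Stochastic Kriging-Assisted Selection with Covariates and Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simulation with covariates when the system designs are points of a $p$-dimensional cube, and one stochastic kriging model describes the mean performance as a function of the design and of $d$ covariates. We assume that this function is a stationary Gaussian process with a Matérn-type spectrum of smoothness $\nu\neq2$, that the noise is normal, and that the covariates have a bounded density on a cube. For a fixed small bound on the integrated probability of false selection, we determine up to constant factors the smallest offline budget that yields a $\delta$-good design. With $\gamma=\max(\nu,2\nu-2)$, this budget has order $\delta^{-(2\nu+d+p)/\gamma}$ for static sampling and $\delta^{-(2\nu+d)/\gamma}$ for sequential sampling. Sequential sampling therefore removes the dimension of the design space from the exponent. The lower bounds cover all policies of each kind and all selection rules. We also obtain the optimal budgets for dyadic grids of designs, including exact selection, and the optimal rates of the expected opportunity cost under an expected budget. The main tool is a bound, free of logarithmic factors, on the number of nearly optimal regions of a Gaussian field.

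**Keywords:** simulation with covariates, convergence rate, stochastic kriging, ranking and selection, sequential sampling

## 1 Introduction

Simulation is often used to choose among system designs whose performance depends on covariates, such as the arrival rates of a queueing network or the characteristics of a patient. When a decision is needed soon after the covariates are observed, the simulation has to be done in advance. This is the framework of *simulation with covariates* (Hong and Jiang 2019, Shen et al. 2021). Its basic question is how much offline simulation a given online accuracy requires.

Li, Gao and Du (2022) studied this question for stochastic kriging (SK). They fixed the number $k$ of designs, gave each design an independent SK model, and drew covariate points from a fixed distribution. They proved upper bounds on the maximal integrated mean squared error (IMSE) and on the integrated probability of false selection (IPFS).

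They also left two questions open. The first, in their Remark 4, concerns designs that are vectors, such as service rates or staffing levels: what can be gained from a single SK model that takes both designs and covariates as inputs? The second, in their Remark 8 and their conclusions, is whether adaptive sampling can improve on static sampling.

We answer the two questions together for Matérn-type kernels. A joint model makes it possible to select from arbitrarily many designs. With static sampling, each design variable then costs as much in the rate as an additional covariate. With sequential sampling, the design variables affect only the constants.

### 1.1 Contributions

The results below assume a stationary Matérn-type prior, normal noise and a bounded covariate density on a cube. The first two also assume $\nu\ne2$.

First, we find the optimal budgets of static and of sequential sampling for a fixed small IPFS level (Theorem 3). The design set is a cube or a dyadic grid in it, and the bounds match up to constants as the indifference-zone parameter and the grid spacing go to zero. For example, when $\nu<2$, exact selection from a grid of $k$ designs takes order $k^{1+(2\nu+d)/p}$ static runs and order $k^{(2\nu+d)/p}$ sequential runs.

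Second, we find the optimal rates of the integrated opportunity cost on the cube under an expected budget (Theorem 2). The rates change form at $\nu=2$. Below this value, it is optimal to solve a grid of covariate instances separately and look up the nearest one. Above it, a faster rate is attained by pooling runs along the graph of the optimal decision.

Third, we show that the expected number of cells of side $h$ containing an $h^\nu$-good design is bounded by a constant, uniformly over $h$ and over all compact design sets in the cube (Theorem 1). The proof needs neither a Markov property nor differentiability.

### 1.2 Literature Review

Three streams of literature are related to this study.

The first is ranking and selection with covariates. Cakmak et al. (2022) and Du et al. (2022) derived large-deviations allocations for finitely many designs and contexts. Pearce and Branke (2018) proposed sequential Gaussian process policies for continuous covariates, and Ding et al. (2022) proved consistency of such a policy for finitely many designs. Keslin et al. (2025) solve separate selection problems at chosen covariates and classify new covariates from the results. Our first procedure has the same structure.

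The second is Bayesian and stochastic optimization. The contextual bounds of Krause and Ong (2011) and Char et al. (2019) are expressed through the information gain, whose growth for Matérn kernels involves the total dimension. Worst-case rates over a ball of the reproducing kernel Hilbert space (RKHS) also depend on the design dimension; see H. Wang et al. (2026). Without covariates, nearly sharp regret bounds under the prior are known for smooth kernels (Scarlett 2018, Iwazaki 2025) and for Brownian motion on an interval (Z. Wang et al. 2022). For $d=0$ and $\nu>2$, our sequential exponent is that of Polyak and Tsybakov (1990) for a fixed smooth function with a nondegenerate optimum; see also Belitser et al. (2012). Our procedures refine a hierarchical partition, following Bubeck et al. (2011), Slivkins (2014), Locatelli et al. (2017) and Bartlett et al. (2019). Those papers treat the size of the nearly optimal or nearly tied set as a parameter, whereas here it must be derived from the prior. To our knowledge, matching average-case bounds for a joint Matérn model of designs and covariates have not been published.

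The third concerns extrema of Gaussian processes. Grill et al. (2018) bounded the expected number of nearly optimal points of Brownian motion. Molchan (1999) used shifts in the RKHS to estimate probabilities of near-optimality for fractional Brownian fields up to subpolynomial factors; see also Aurzada (2011). Theorem 1 combines such shifts with a comparison across scales. For smooth fields we use a random linear perturbation, an idea familiar from smoothed analysis (Beier and Vöcking 2006).

Section 2 formulates the problem. Sections 3 and 4 give the results for the opportunity cost and for IPFS, and Section 5 concludes. All proofs are in Appendix B.

## 2 Problem Formulation

### 2.1 Stochastic Kriging with Correlated Designs

The designs form a nonempty compact set $\mathcal Z\subseteq[0,1]^p$, where $p\ge1$. The covariate $X$ takes values in $[0,1]^d$, and $d=0$ is allowed. We write $D=p+d$ and $w=(z,x)$. The mean performance $y(z,x)$ is a sample path of a centered Gaussian process with covariance $\Sigma$. One simulation run at $w\in\mathcal Z\times[0,1]^d$ returns $y(w)$ plus noise.

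A number is *dyadic* if it equals $h_j=2^{-j}$ for an integer $j\ge0$. For dyadic $r$, let $\mathcal Z_r=\{0,r,2r,\dots,1\}^p$. This grid has $k\asymp r^{-p}$ designs. We set $\mathcal Z_0=[0,1]^p$.

A *sequential policy* chooses each run, and the total number $n_{tot}$ of runs, from past outputs and independent randomization. A *static policy* chooses all runs, possibly at random, without seeing any output. The scheme of Li et al. (2022) is static.

After the runs, a *selection rule* assigns a design $\hat z(x)\in\mathcal Z$ to each $x$. Given outputs $\mathbf Y$ at points $\mathbf w$ with noise covariance $\Sigma_\epsilon$, the SK predictor (Ankenman et al. 2010) is
$$\hat y(w)=\Sigma(\mathbf w,w)^\top[\Sigma(\mathbf w,\mathbf w)+\Sigma_\epsilon]^{-1}\mathbf Y .$$
The *SK rule* selects a minimizer of $\hat y(\cdot,x)$ over $\mathcal Z$.

### 2.2 Target Measures

Define
$$y^\circ(x)=\min_{z\in\mathcal Z}y(z,x),\qquad \Delta(z,x)=y(z,x)-y^\circ(x).$$
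For an indifference-zone parameter $\delta\ge0$, the IPFS and the *integrated opportunity cost* (IOC) are
$$\mathrm{IPFS}(\delta)=\mathbb P\{\Delta(\hat z(X),X)>\delta\},\qquad \mathrm{IOC}=\mathbb E\,\Delta(\hat z(X),X).$$
Both average over $y$, the experiment and an independent test covariate $X$. The inequality is strict so that $\delta=0$ means exact selection. Since $\hat y$ is the posterior mean, the SK rule minimizes the IOC under every policy.

For the estimation problem, the maximal IMSE is $\sup_{z\in\mathcal Z}\mathbb E[\hat y(z,X)-y(z,X)]^2$.

## 3 Convergence Rates of the IOC

We make the following assumptions.

- **A.1** The process $y$ is stationary on $\mathbb R^D$ with continuous paths, and $\Sigma(w,w')=\int e^{\mathrm i\omega\cdot(w-w')}S(\omega)\,d\omega$. For some $\nu>0$, the function $S(\omega)(1+\|\omega\|^2)^{\nu+D/2}$ is bounded above and below by positive constants.
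- **A.2** Given $y$ and the past, the noise of a run at $w$ is $N(0,\sigma^2(w))$. The function $\sigma^2$ is known and is bounded above and below by positive constants.
- **A.3** The covariate $X$ has a bounded density on $[0,1]^d$.

A.1 covers Matérn kernels of smoothness $\nu$ with any variance and any coordinatewise length scales. No condition on eigenfunctions or on the tail of the MSE is imposed. We write
$$\beta=\min(\nu,2),\qquad\gamma=\max(\nu,2\nu-2).$$
Constants may depend on $p$, $d$, $S$ and the bounds in A.2 and A.3. They never depend on $\mathcal Z$.

A *cell of level $j$* is a closed cube of side $h_j$ in the regular partition of $[0,1]^p$ that meets $\mathcal Z$. Its gap is $\Delta(A,x)=\min_{z\in A\cap\mathcal Z}\Delta(z,x)$.

**THEOREM 1.** *Under A.1, there is a constant $C$ such that for every compact $\mathcal Z\subseteq[0,1]^p$, every $x$, every $j\ge0$ and every $t\ge0$,*
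$$\sum_{A\text{ of level }j}\mathbb P\{\Delta(A,x)\le t h_j^\nu\}\le C(1+t)^{p/\nu}.$$

Estimating $y$ on one cell to accuracy $h_j^\nu$ takes about $h_j^{-2\nu}$ runs. By Theorem 1, only a bounded number of cells remain competitive at that accuracy, on average. The following procedures use this fact. Each has a final level $J$ and uses polynomials of degree at most $q$ in each coordinate, where $q>2\nu$ is a fixed power of two.

**Procedure 1.** Let $\ell$ be the largest dyadic number with $\ell^\beta\le h_J^\nu$. Partition $[0,1]^d$ into cubes $B$ of side $\ell$. At the center $x_B$ of each $B$, start with $[0,1]^p$ as the only active cell, and do the following for $j=0,\dots,J$.

1. In each active cell $A$, take interpolation nodes in $A\cap\mathcal Z$ whose Lagrange polynomials are bounded by one on $A\cap\mathcal Z$. Average $\lceil h_j^{-2\nu}\rceil$ runs at each node, and let $\tilde y_A$ interpolate the averages. The score of $A$ is $s_A=\min_{A\cap\mathcal Z}\tilde y_A$.
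2. If $j<J$, keep the $n_j=\lceil2^{3\nu(J-j)/2}\rceil$ cells of lowest score, or all cells if there are fewer. Their children become the active cells.
3. If $j=J$, select a design attaining the lowest score, and use it for all $x\in B$.

To find the nodes in Step 1, take a basis of the polynomials restricted to $A\cap\mathcal Z$ and maximize the absolute determinant of its evaluation matrix. Cramer's rule gives the bound of one.

**Procedure 2.** Suppose $\nu>2$ and $\mathcal Z=\mathcal Z_r$ with $qr\le h_J$. This procedure uses the cubes $A\times B$ of side $h_j$ that partition $[0,1]^D$. Start at level $j_0=\lfloor J(2\nu+d)/(2\nu+D)\rfloor$ with all cubes active, and do the following for $j=j_0,\dots,J$.

1. Average $\lceil h_j^{-2\nu}\rceil$ runs at each point of the lattice $(h_j/q)\mathbb Z^D$ lying in an active cube. Let $\tilde y_j$ be the continuous piecewise tensor-product interpolant of the averages.
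2. If $j<J$, keep an active cube $A\times B$ if some $(z,x)\in(A\cap\mathcal Z)\times B$ satisfies $\tilde y_j(z,x)\le\tilde y_j(z',x)+h_j^2$ for all designs $z'$ in the active cubes over $B$. The children of the kept cubes become the active cubes.
3. If $j=J$, select for $x\in B$ a minimizer of $\tilde y_J(\cdot,x)$ among the designs in the active cubes over $B$.

The *static version* of either procedure performs level $J$ only, with everything active.

**THEOREM 2.** *Suppose that A.1–A.3 hold and $\nu\ne2$. The following hold for all large $N$.*

*(i) (Arbitrary design sets) For every compact $\mathcal Z\subseteq[0,1]^p$, Procedure 1 with a suitable $J$ uses at most $N$ runs and has $\mathrm{IOC}\le CN^{-\beta/(2\beta+d)}$.*

*(ii) (Optimal rates) Let $\mathcal Z=[0,1]^p$. Over all selection rules and all policies with $\mathbb E\,n_{tot}\le N$,*
$$\inf_{\text{sequential}}\mathrm{IOC}\asymp N^{-\frac{\gamma}{2\nu+d}},\qquad \inf_{\text{static}}\mathrm{IOC}\asymp N^{-\frac{\gamma}{2\nu+d+p}}.$$
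*The first rate is attained by Procedure 1 when $\nu<2$ and by Procedure 2 when $\nu>2$. The second is attained by their static versions.*

**REMARK 1.** *(Comparison with a single design)* For $\nu<2$, the rate in part (i) is $N^{-\nu/(2\nu+d)}$. This is the usual root mean squared error for estimating the performance of one design over the covariate space. Selection from any number of designs in the cube is therefore possible at the same rate.

## 4 Convergence Rates of IPFS

Let $N_{\rm seq}(r,\delta,\alpha)$ be the smallest $N$ for which some sequential policy on $\mathcal Z_r$ with $n_{tot}\le N$, together with some selection rule, has $\mathrm{IPFS}(\delta)\le\alpha$. Define $N_{\rm stat}$ in the same way for static policies. The next theorem is our main result.

**THEOREM 3.** *Suppose that A.1–A.3 hold and $\nu\neq2$. There is $\alpha_0>0$ such that every $\alpha\in(0,\alpha_0]$ has a number $\rho_0>0$ with the following property. If $r$ is dyadic or zero, $\delta\geq0$, and $\rho=\delta+r^\beta$ lies in $(0,\rho_0]$, then*
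$$N_{\rm seq}(r,\delta,\alpha)\asymp\rho^{-\frac{2\nu+d}{\gamma}},\qquad N_{\rm stat}(r,\delta,\alpha)\asymp\rho^{-\frac{2\nu+d+p}{\gamma}}.$$
*The constants may depend on $\alpha$, but not on $r$ or $\delta$. The upper bounds hold with the SK rule. The lower bounds remain valid when only $\mathbb E\,n_{tot}$ is constrained.*

For a continuum of designs and the three Matérn kernels used by Li et al. (2022), the optimal budget is $(1/\delta)$ raised to the following powers.

| Kernel | Static | Sequential |
|---|---|---|
| Exponential ($\nu=1/2$) | $2+2(d+p)$ | $2+2d$ |
| Matérn $3/2$ | $2+2(d+p)/3$ | $2+2d/3$ |
| Matérn $5/2$ | $(5+d+p)/3$ | $(5+d)/3$ |

**REMARK 2.** *(Exact selection)* For $\delta=0$ we have $\rho\asymp k^{-\beta/p}$. Sequential sampling then saves a factor of order $k$ when $\nu<2$, and of order $k^{1/(\nu-1)}$ when $\nu>2$. If $p>\beta(2\nu+d)/\gamma$, the total number of runs is $o(k)$, so most designs are never simulated.

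**REMARK 3.** *(Unknown trend)* Suppose a fixed unknown trend in the RKHS is added to $y$, as in Assumption A.4 of Li et al. (2022). By (B.2) below and the Cauchy–Schwarz inequality, the IPFS of a given policy and rule in either model is at most a constant times the square root of its IPFS in the other. The orders of $N_{\rm seq}$ and $N_{\rm stat}$ are thus unchanged, with $\alpha_0$ and the constants depending on the norm of the trend.

The gain in Theorem 3 does not appear in the maximal IMSE, or in the order of the IPFS exponent at a fixed $\delta$. Part (i) below is the classical estimation rate and is included for comparison.

**PROPOSITION 1.** *Suppose that A.1–A.3 hold and $\mathcal Z=[0,1]^p$. For both static and sequential policies with $n_{tot}\le N$, as $N\to\infty$:*

*(i) the optimal maximal IMSE has order $N^{-2\nu/(2\nu+d+p)}$;*

*(ii) for each fixed $\delta>0$, $-\log\inf\mathrm{IPFS}(\delta)\asymp N^{2\nu/(2\nu+d+p)}$.*

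## 5 Conclusions and Discussion

For a joint Matérn-type model with $\nu\ne2$, we have determined the order of the offline budget needed for accurate online selection at a fixed small error level. Static sampling must resolve the whole space of designs and covariates. Sequential sampling needs to resolve only a bounded number of design cells per covariate cell, on average, and no policy can improve on the resulting rate.

The results have several limits. Our constants grow at least exponentially in $p$, so the theorems concern rates in a fixed dimension. The procedures require $\nu$ to be known. We have not determined the sharp joint dependence on $\delta$ and $\alpha$, and Proposition 1 shows that the design dimension returns when $\alpha\to0$ with $\delta$ fixed. The case $\nu=2$, product kernels and the squared exponential kernel are not covered by Theorems 2 and 3.

## Appendix A. Notation

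| Symbol | Meaning |
|---|---|
| $p,\ d,\ D$ | design dimension, covariate dimension and their sum |
| $\beta,\ \gamma$ | $\min(\nu,2)$ and $\max(\nu,2\nu-2)$ |
| $h_j$ | $2^{-j}$ |
| $\Delta(z,x),\ \Delta(A,x)$ | optimality gaps of a design and of a cell |
| $A^+$ | cube with the center of $A$ and three times its side |
| $\lvert v\rvert,\ e_i$ | maximum norm of a vector and the $i$th unit vector |
| $\mathbb H$ | RKHS of $y$ on $\mathbb R^D$ |
| $g_V(w)$ | $\mathbb E[Vy(w)]$ |
| $\Phi$ | standard normal distribution function |
| $C,\ c$ | positive constants whose values may change |

## Appendix B. Technical Proofs

We first record some standard facts about Gaussian processes (Bogachev 1998, Adler and Taylor 2007). Ties among minimizers are always broken measurably.

By A.1, $\mathbb H$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$ with an equivalent norm. Hence, for smooth compactly supported $\psi$ and $h\le1$,
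$$\|h^\nu\psi((\cdot-w)/h)\|_{\mathbb H}\le C_\psi.\tag{B.1}$$

If $V$ is centered and jointly Gaussian with $y$, the Cameron–Martin formula states that for measurable $F\ge0$,
$$\mathbb E[e^VF(y)]=e^{\mathbb EV^2/2}\,\mathbb EF(y+g_V).\tag{B.2}$$
Every $f\in\mathbb H$ equals $g_V$ for some such $V$ with $\mathbb EV^2=\|f\|_{\mathbb H}^2$.

On a compact set, every uniform neighborhood of $f\in\mathbb H$ has positive probability, and $\sup|y|$ has all moments. If $\nu>2$, then $y$ is twice continuously differentiable, and the suprema of its second derivatives also have all moments.

Under a sequential policy, the posterior of $y$ is Gaussian and is given by the fixed-design formulas (see Bect et al. 2019). Let $T(y)$ be a finite linear combination of values of $y$. Its posterior variance after runs at $w_1,\dots,w_{n_{tot}}$ satisfies
$$\operatorname{Var}(T(y)\mid\text{data})\ge\frac{T(f)^2}{\|f\|_{\mathbb H}^2+\sum_t f(w_t)^2/\sigma^2(w_t)},\qquad 0\ne f\in\mathbb H.\tag{B.3}$$
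Indeed, let $a_t$ be the kriging weights and $g=g_{T(y)}-\sum_ta_t\Sigma(w_t,\cdot)$. The variance is $\|g\|_{\mathbb H}^2+\sum_ta_t^2\sigma^2(w_t)$, while $T(f)=\langle f,g\rangle_{\mathbb H}+\sum_ta_tf(w_t)$. The Cauchy–Schwarz inequality gives (B.3).

### B.1 Nearly Optimal Cells

**Proof of Theorem 1.** Fix $x$ and drop it from the notation. Let $m_j(t)$ be the sum in the theorem, and put $M_j=\max_{i\le j}m_i(1)$. Then $1\le M_j<\infty$.

For $t\ge1$, let $l=\lceil\nu^{-1}\log_2t\rceil$. If $l\le j$, a level-$j$ cell with gap at most $th_j^\nu$ has an ancestor of level $j-l$ with gap at most $h_{j-l}^\nu$. If $l>j$, there are at most $2^{lp}$ cells of level $j$. In both cases,
$$m_j(t)\le2^{lp}M_j\le2^pt^{p/\nu}M_j.\tag{B.4}$$

Fix a cell $A$ of side $h=h_j$. By (B.1), there is $b\in\mathbb H$ with $\|b\|_{\mathbb H}\le C$ and $0\le b\le h^\nu$ that equals $h^\nu$ on $A\times\{x\}$ and vanishes for $z\notin A^+$. Take $W$ with $g_W=b$ and $\mathbb EW^2\le C$. Let $E$ be the set of paths for which the gap of $A$ is at most $h^\nu$.

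If $y+2b\in E$, then
$$\min_{A\cap\mathcal Z}y\le\min_{\mathcal Z}(y+2b)-h^\nu,$$
so every minimizer of $y$ lies in $A^+$. Let $\pi_A$ be the probability that every minimizer lies in $A^+$. If $y-2b\in E$, then $\Delta(A)\le3h^\nu$. By Cauchy–Schwarz and (B.2),
$$\mathbb P(y\in E)^2\le\mathbb E[e^{2W};y\in E]\;\mathbb E[e^{-2W};y\in E]\le C\,\pi_A\,\mathbb P\{\Delta(A)\le3h^\nu\}.$$

A point belongs to at most $4^p$ cubes $A^+$, so $\sum_A\pi_A\le4^p$. Take square roots, sum over $A$, and apply Cauchy–Schwarz and (B.4):
$$m_j(1)\le C\,m_j(3)^{1/2}\le CM_j^{1/2}.$$
This holds at every level, so $M_j\le CM_j^{1/2}$ and $M_j\le C^2$. Now (B.4) proves the theorem. $\square$

### B.2 Local Errors at Good Designs

The largest normalized interpolation error over all cells grows with the level. We show that it stays bounded over the cells that matter for selection.

Put $\theta=\min(\nu,1)/2$. Let $R$ be a centered continuous process on $[0,1]^D$, jointly Gaussian with $y$. Call $R$ *regular at scale $h$* if every variable $V$ of the form $R(a)$ or $(R(a)-R(a'))/|a-a'|^\theta$ satisfies
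$$\mathbb EV^2\le C,\qquad\sup_w|g_V(w)|\le Ch^\nu.\tag{B.5}$$
For a cube $Q\subset\mathbb R^D$, let $I_Q$ be tensor-product interpolation of degree $q$ at equally spaced nodes that include the vertices. We identify $Q$ with $[0,1]^D$ by rescaling.

**LEMMA 1.** *If $Q$ has side $h$ or $3h$, where $h\le1$, then $h^{-\nu}(y-I_Qy)$ is regular at scale $h$. If $\nu>2$, so is $h^{1-\nu}\partial_i(y-I_Qy)$ for each $i$.*

**Proof.** Let $\Psi_\eta$ be the interpolation error of $a\mapsto e^{\mathrm i\eta\cdot a}$ on the unit cube. Its derivatives of order $n\le2$ are bounded by $C|\eta|^{q+1}$ when $|\eta|\le1$, by Taylor expansion and polynomial reproduction. They are bounded by $C|\eta|^n$ when $|\eta|\ge1$. Thus $\Psi_\eta$ and its Hölder quotients of order $\theta$ are bounded by $C\min(|\eta|^{q+1},|\eta|^\theta)$.

Since $q>2\nu$ and $\theta<\nu$, A.1 gives
$$\int S(\omega)\min(|h\omega|^{q+1},|h\omega|^\theta)^n\,d\omega\le Ch^{2\nu},\qquad n=1,2.$$
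By the spectral representation, the cases $n=2$ and $n=1$ give the two bounds in (B.5). For the derivatives, the exponent $\theta$ in the integrand becomes $1+\theta$, which is less than $\nu$. $\square$

A polynomial of bounded degree is also regular if its coefficients are centered Gaussian variables of bounded variance, independent of $y$. This covers the noise terms below.

**LEMMA 2.** *Fix $x$, $j$ and $\kappa>0$. For each level-$j$ cell $A$, let $\Lambda_A$ be a sum of a bounded number of terms $\sup|R|$, with each $R$ regular at scale $h_j$. Then for every $\lambda>0$,*
$$\mathbb Ee^{\lambda\Lambda_A}\le Ce^{C\lambda^2}.\tag{B.6}$$
*Moreover, there is a random variable $\Gamma\ge0$ with $\mathbb Ee^{\lambda\Gamma}\le C_{\lambda,\kappa}$ for every $\lambda>0$, such that*
$$\Lambda_Ah_j^\nu\le\Gamma h_j^\nu+\kappa\Delta(A,x)\quad\text{for all }A.\tag{B.7}$$

**Proof.** Approximating each point of $[0,1]^D$ by successive binary grids gives $\Lambda_A\le C\sum_{n\ge0}a_nU_n$. Here the weights $a_n\propto2^{-n\theta}$ sum to one, and $U_n$ is the maximum of $|V|$ over at most $C2^{nD}$ variables satisfying (B.5). Since $\sum_nna_n<\infty$, convexity gives
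$$e^{\lambda\Lambda_A}\le C\exp\Big\{\sum_na_n(C\lambda U_n-nD\log2)\Big\}\le C\sum_na_n2^{-nD}e^{C\lambda U_n}.$$
For every event $E$, it follows that
$$\mathbb E[e^{\lambda\Lambda_A};E]\le C\sup_{V,\pm}\mathbb E[e^{\pm C\lambda V};E].$$
Taking $E$ to be the whole space proves (B.6).

Now take $E=\{\Delta(A,x)\le th_j^\nu\}$. By (B.5), the shift $\pm C\lambda g_V$ changes every gap by at most $C_\lambda h_j^\nu$. Hence (B.2) yields
$$\mathbb E[e^{\lambda\Lambda_A};E]\le C_\lambda\mathbb P\{\Delta(A,x)\le(t+C_\lambda)h_j^\nu\}.$$
Set $\Gamma=\max_A(\Lambda_A-\kappa h_j^{-\nu}\Delta(A,x))_+$. Splitting according to the size of the gap and using Theorem 1,
$$\mathbb Ee^{\lambda\Gamma}\le1+C_\lambda\sum_{t=1}^\infty e^{-\lambda\kappa(t-1)}(1+t+C_\lambda)^{p/\nu}<\infty.\qquad\square$$

**LEMMA 3.** *Let $\nu\ne2$, and fix $x$ and $j$. There is $G\ge0$ with $\mathbb EG\le C$ such that for all $w=(z,x)$ with $z\in\mathcal Z$ and all $v\in\mathbb R^D$ with $|v|\le h_j$,*
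$$|y(w+v)+y(w-v)-2y(w)|\le Gh_j^\beta+C\Delta(z,x).$$

**Proof.** Take nested cells $A_0\supseteq\dots\supseteq A_j\ni z$ of levels $0,\dots,j$. Put
$$Q_i=A_i^+\times(x+[-3h_i/2,3h_i/2]^d),\qquad P_i=I_{Q_i}y.$$
These cubes are nested and contain $w\pm v$. By Lemmas 1 and 2,
$$b_i:=\sup_{Q_i}|y-P_i|\le\Gamma_ih_i^\nu+\Delta(z,x),$$
where $\Gamma_i$ does not depend on $z$ and $\mathbb E\Gamma_i\le C$.

Write $y=P_0+\sum_{i=1}^j(P_i-P_{i-1})+(y-P_j)$. By equivalence of norms on polynomials, the second derivatives of $P_i-P_{i-1}$ on $Q_i$ are at most $Ch_i^{-2}(b_i+b_{i-1})$. The second difference of $y$ is therefore at most
$$Ch_j^2\sup_{Q_0}|y|+C\sum_{i=0}^j4^{i-j}b_i.$$
Since $\nu\ne2$, we have $\sum_{i\le j}4^{i-j}h_i^\nu\le Ch_j^\beta$, and the claim follows. $\square$

### B.3 Analysis of Procedure 1

**LEMMA 4.** *Let $\nu\ne2$. Procedure 1 uses at most $C\ell^{-d}h_J^{-2\nu}$ runs, and its static version uses at most $C\ell^{-d}h_J^{-2\nu-p}$ runs. Both have $\mathrm{IOC}\le Ch_J^\nu$.*

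**Proof.** The cost at one center is at most $C\sum_{j\le J}2^{3\nu(J-j)/2}2^{2\nu j}\le Ch_J^{-2\nu}$. The static count is immediate.

*The decision at a center.* Fix $x=x_B$ and drop it from the notation. We may suppose that the sample averages are generated in advance for all cells, and that the procedure reads only those it needs.

The interpolation in Step 1 reproduces polynomials on $A\cap\mathcal Z$, and its Lagrange polynomials are bounded by one there. Its error is therefore at most $C\sup_Q|y-I_Qy|$ plus the sum of the absolute noise averages, where $Q$ is the cube associated with $A$ in Lemma 3.

Choose $\kappa\in(0,1/2]$ so that $\chi=(1+\kappa)/(1-\kappa)\le2^{\nu/8}$. By Lemma 2,
$$\sup_{A\cap\mathcal Z}|\tilde y_A-y|\le\Gamma_jh_j^\nu+\kappa\Delta(A)$$
for all level-$j$ cells, where the exponential moments of $\Gamma_j$ are bounded uniformly in $j$. Consequently,
$$s_A\le s_{A'}\quad\Longrightarrow\quad\Delta(A)\le\chi\Delta(A')+4\Gamma_jh_j^\nu.\tag{B.8}$$

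Let $\Delta_j$ be the smallest gap of an active level-$j$ cell, and let $\Delta_{J+1}$ be the gap of the selected design $\tilde z$. Then $\Delta_0=0$ and
$$\Delta_{j+1}\le\chi\Delta_j+4\Gamma_jh_j^\nu,\qquad 0\le j\le J.\tag{B.9}$$
For $j<J$ this follows from (B.8). For $j=J$ it follows from
$$\Delta(\tilde z)\le(1+\kappa)\Delta_J+2\Gamma_Jh_J^\nu+\kappa\Delta(\tilde z).$$

For $j<J$, let $F_j=\{\Delta_j=0<\Delta_{j+1}\}$. On $F_j$ an optimal cell is discarded, so by (B.8) at least $n_j$ cells have gap at most $4\Gamma_jh_j^\nu$. Theorem 1 and Markov's inequality give
$$\mathbb P(F_j)\le\mathbb P(\Gamma_j>J-j)+\frac{C(1+J-j)^{p/\nu}}{n_j}\le C2^{-7\nu(J-j)/5}.$$
By (B.9),
$$\Delta(\tilde z)\le4\Gamma_Jh_J^\nu+4\sum_{j<J}\mathbf 1_{F_j}\sum_{i=j}^J\chi^{J-i}\Gamma_ih_i^\nu.$$
The inner sum has $L^{10}$ norm at most $C2^{9\nu(J-j)/8}h_J^\nu$. Since $\frac9{10}\cdot\frac75>\frac98$, Hölder's inequality gives $\mathbb E\Delta(\tilde z,x_B)\le Ch_J^\nu$. In the static version $\Delta_J=0$, so the same bound holds.

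*The decision at other covariates.* Let $x_B+v\in B$. By stationarity, $\mathbb Ey^\circ(x)$ does not depend on $x$. Thus
$$\begin{aligned}&\mathbb E[\Delta(\tilde z,x_B+v)+\Delta(\tilde z,x_B-v)]\\&\quad=2\mathbb E\Delta(\tilde z,x_B)+\mathbb E[y(\tilde z,x_B+v)+y(\tilde z,x_B-v)-2y(\tilde z,x_B)].\end{aligned}$$
By Lemma 3, the right side is at most $C(h_J^\nu+\ell^\beta)\le Ch_J^\nu$. Both gaps on the left are nonnegative, so each has expectation at most $Ch_J^\nu$. $\square$

### B.4 Analysis of Procedure 2

Choose $f_1,\dots,f_p\in\mathbb H$ with $f_i(z,x)=z_i$ on $[0,1]^D$. Regressing $y$ on the Gaussian variables associated with these functions gives
$$y(z,x)=y_0(z,x)+\xi\cdot z\quad\text{on }[0,1]^D,$$
where $\xi$ is a nondegenerate Gaussian vector independent of $y_0$. Its density is at most $C\prod_ie^{-c\xi_i^2}$.

**LEMMA 5.** *Fix $x$, a coordinate $i$, a number $\tau>0$ and a nondecreasing 1-Lipschitz function $\phi$ on $[0,1]$. There is a function $U\ge0$ of $(y_0,\xi)$ with*
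$$\int_{\mathbb R}U\,d\xi_i\le8\tau[\phi(1)-\phi(0)]$$
*and the following property. If $z^\circ$ is optimal at $x$ and $z\in\mathcal Z$ satisfies $\Delta(z,x)\le\tau|\phi(z_i)-\phi(z_i^\circ)|$, then $|\phi(z_i)-\phi(z_i^\circ)|\le U$.*

**Proof.** Let $\zeta(t)$ be the smallest $i$th coordinate of a minimizer of $y(z,x)-tz_i$ over $\mathcal Z$. Adding the optimality inequalities at two values of $t$ shows that $\zeta$ is nondecreasing and that $\zeta(-2\tau)\le z_i^\circ\le\zeta(2\tau)$. Set
$$U=2[\phi(\zeta(2\tau))-\phi(\zeta(-2\tau))].$$
With $y_0$ and the other coordinates of $\xi$ fixed, $\zeta(t)$ is a nondecreasing function of $t-\xi_i$. This gives the integral bound.

Suppose $z_i\ge z_i^\circ$, and put $a=\phi(z_i)-\phi(z_i^\circ)$. Optimality at $t=2\tau$ gives
$$2\tau(z_i-\zeta(2\tau))\le\Delta(z,x)\le\tau a.$$
Hence $\phi(z_i)-\phi(\zeta(2\tau))\le a/2$, and $a\le2[\phi(\zeta(2\tau))-\phi(z_i^\circ)]\le U$. The case $z_i<z_i^\circ$ uses $t=-2\tau$ in the same way. $\square$

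**LEMMA 6.** *Procedure 2 has $\mathbb E\,n_{tot}\le Ch_J^{-(2\nu+d)}$, and its static version uses at most $Ch_J^{-(2\nu+D)}$ runs. Both have $\mathrm{IOC}\le Ch_J^{2\nu-2}$.*

**Proof.** Generate the averages in advance at all lattice points. Then $\varepsilon_j=\tilde y_j-y$ is continuous on $[0,1]^D$. Interpolation reproduces linear functions, so $\varepsilon_j$ depends only on $y_0$ and the noise. By Lemma 1, for each level-$j$ cube $Q$ the variable
$$\Lambda_Q=h_j^{-\nu}\sup_Q|\varepsilon_j|+h_j^{1-\nu}\sum_{i=1}^p\sup_Q|\partial_i\varepsilon_j|$$
satisfies (B.6).

Let $\Omega$ be the event that $\sup|\varepsilon_j|\le h_j^2/2$ for all $j_0\le j\le J$. Since $\nu>2$ and $j_0$ is proportional to $J$, a union bound shows that $\mathbb P(\Omega^c)$ decays faster than every power of $h_J$. The number of runs never exceeds $Ch_J^{-(2\nu+D)}$, and gaps never exceed $2\sup|y|$. Thus $\Omega^c$ contributes negligibly to both expectations.

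On $\Omega$, induction on $j$ shows that every cube containing an optimal pair $(z^\circ,x)$ is active. It follows that every kept cube contains a pair with $z\in\mathcal Z$ and $\Delta(z,x)\le2h_j^2$.

*The budget.* Let $L$ be the largest absolute second partial derivative of $y$ on $[0,1]^D$. It depends only on $y_0$ and has all moments.

Call coordinate $i$ *free* for a cell $A$ if $A$ meets neither of the faces $z_i=0$ and $z_i=1$. Let $o(A)$ be the number of free coordinates. Summing one coordinate at a time gives
$$\sum_{A\text{ of level }j}h_j^{o(A)}\le3^p.\tag{B.10}$$

Suppose that $Q=A\times B$, with center $w_Q$, contains a pair with $z\in\mathcal Z$ and $\Delta(z,x)\le2h_j^2$. For free $i$, both $z\pm h_je_i$ are designs. Taylor's formula then gives $|\partial_iy(z,x)|\le(2+L/2)h_j$, and hence
$$|\xi_i+\partial_iy_0(w_Q)|\le C(1+L)h_j\quad\text{for every free }i.\tag{B.11}$$
Given $y_0$, this event has probability at most $C(1+L)^ph_j^{o(A)}$. By (B.10), the expected number of cubes kept at level $j$ on $\Omega$ is at most $Ch_j^{-d}$. Therefore
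$$\mathbb E\,n_{tot}\le Ch_{j_0}^{-(2\nu+D)}+C\sum_{j\le J}h_j^{-(2\nu+d)}\le Ch_J^{-(2\nu+d)}.$$

*The opportunity cost.* Fix $x\in B$ and put $h=h_J$. On $\Omega$, the selected design $\tilde z$ and an optimal design $z^\circ$ satisfy
$$\Delta(\tilde z,x)\le|\varepsilon_J(\tilde z,x)-\varepsilon_J(z^\circ,x)|\le h^2.$$
Choose cells containing $\tilde z$ and $z^\circ$, and let $A$ be the one with the larger $\Lambda_{A\times B}$. Then (B.11) holds for $A\times B$. For each cell define
$$\tau_A=2h^{\nu-1}\max_{A'\subseteq A^+}\Lambda_{A'\times B}.$$
Use the derivative bound if $|\tilde z-z^\circ|\le h$, and the bound on values otherwise. This gives
$$\Delta(\tilde z,x)\le\tau_A\min(|\tilde z-z^\circ|,h).$$

Let coordinate $i$ attain $|\tilde z-z^\circ|$, and let $\phi$ clip its argument to the $i$th side of $A^+$. One of the two designs lies in $A$, so the minimum above is at most $|\phi(\tilde z_i)-\phi(z_i^\circ)|$. Let $U_{A,i}$ be the function from Lemma 5 for this $\phi$ and $\tau=\tau_A$. On $\Omega$,
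$$\Delta(\tilde z,x)\le\sum_A\sum_{i=1}^p\tau_AU_{A,i}\,\mathbf 1\{\text{(B.11) holds for }A\times B\}.$$

Condition on $y_0$ and the noise, which fixes $L$ and every $\tau_A$. In each term, drop any constraint on $\xi_i$ and integrate over $\xi_i$ first. This gives at most $C\tau_A^2h$. Each remaining free coordinate contributes a factor $C(1+L)h$. The conditional expectation of the term is thus at most $C\tau_A^2(1+L)^ph^{o(A)}$.

By (B.6) and Cauchy–Schwarz, $\mathbb E[\tau_A^2(1+L)^p]\le Ch^{2\nu-2}$. Summing with (B.10) proves the bound. For the static version, take $j_0=J$ in the same argument. $\square$

### B.5 The Lower Bound

**LEMMA 7.** *Let $\nu\ne2$. There are $u_0,c_0,\alpha_0>0$ with the following property. Let $u\le u_0$ be dyadic, let $\mathcal Z=\mathcal Z_r$ with $r\le u$, and put $\delta=u^\beta$. Then $\mathrm{IPFS}(\delta)>\alpha_0$ for every selection rule, under*

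- *every sequential policy with $\mathbb E\,n_{tot}\le c_0\delta^{-(2\nu+d)/\gamma}$, and*
- *every static policy with $\mathbb E\,n_{tot}\le c_0\delta^{-(2\nu+D)/\gamma}$.*

**Proof.** Let $h$ be the smallest dyadic number with $h^\gamma\ge\delta$. Then
$$h\asymp\delta^{1/\gamma},\qquad u\le h,\qquad \delta\le h^\nu,\qquad h^{\nu-1}u\ge\delta.$$
Take $u_0$ small enough that $h\le1/16$. Write $\hat z=\hat z(X)$ and $K=[1/4,3/4]^p$.

*Step 1: good designs are interior with positive probability.* The center of the cube is a design. Take $f\in\mathbb H$ such that $f(\cdot,x)$ equals $-4$ at the center and vanishes outside $K$. The event
$$\sup_{z\in[0,1]^p}|y(z,x)-f(z,x)|<1$$
has probability $\pi>0$, and by stationarity we may use the same $\pi$ for all $x$. On this event every $\delta$-good design lies in $K$.

If $\mathrm{IPFS}(\delta)>\pi/4$, there is nothing to prove. Otherwise the event $E=\{\hat z\in K,\ \Delta(\hat z,X)\le\delta\}$ has probability at least $3\pi/4$.

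*Step 2: few runs lie near the decision.* Let $n$ be the number of runs within distance $2h$ of $(\hat z,X)$. Since $X$ is independent of the experiment, A.3 gives $\mathbb En\le Ch^d\,\mathbb E\,n_{tot}$ for every policy.

For static policies we first show that every cell $A$ of side $h$ meeting $K$ satisfies
$$\mathbb P\{\Delta(A,x)\le h^\nu\}\le Ch^p.\tag{B.12}$$
Put $\mathcal Z'=\mathcal Z\cap[0,1/8]^p$, and let $\Delta'$ denote gaps relative to $\mathcal Z'$. For each of the $(8h)^{-p}$ cells $A'\subseteq[0,1/8]^p$, the translation taking $A'$ to $A$ maps $\mathcal Z'$ into $\mathcal Z$ and $A'\cap\mathcal Z'$ onto $A\cap\mathcal Z$. By stationarity, the left side of (B.12) is at most $\mathbb P\{\Delta'(A',x)\le h^\nu\}$. Averaging over $A'$ and applying Theorem 1 proves (B.12).

On $E$, a run at $(z_t,x_t)$ is counted in $n$ only if $|x_t-X|\le2h$ and one of a bounded number of cells near $z_t$ meets $K$ and has gap at most $h^\nu$. Static run locations are independent of $(y,X)$. Hence (B.12) gives $\mathbb E[n;E]\le Ch^{d+p}\,\mathbb E\,n_{tot}$.

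In both cases, a small enough $c_0$ and Markov's inequality give $\mathbb P(E,\ n>h^{-2\nu})\le\pi/4$.

*Step 3: a neighboring design is almost as good.* Put
$$T=y(\hat z+ue_1,X)-y(\hat z,X).$$
On $E$, both $\hat z\pm ue_1$ are designs, and $y(\hat z-ue_1,X)-y(\hat z,X)\ge-\delta$. Lemma 3 at scale $u$ then gives $T\le(G+C)\delta$, where $\mathbb EG\le C$.

Choose $C_1$ with $\mathbb P(G+C>C_1)\le\pi/4$, and set $E_1=\{\hat z\in K,\ n\le h^{-2\nu}\}$. Steps 1 and 2 imply
$$\mathbb P(E_1,\ T\le C_1\delta)\ge\pi/4.\tag{B.13}$$

*Step 4: that design may be better.* Let $\mathcal F$ be generated by the experiment, $X$ and $\hat z$. Then $E_1\in\mathcal F$, and $T$ is Gaussian given $\mathcal F$.

Apply (B.3) to $f=h^\nu\psi((\cdot-(\hat z,X))/h)$, where $\psi$ is smooth, is supported in $[-2,2]^D$, and equals its first argument on $[-1,1]^D$. On $E_1$, the denominator is bounded by a constant, and the numerator is $(h^{\nu-1}u)^2\ge\delta^2$. The conditional standard deviation of $T$ is therefore at least $c_1\delta$ for some $c_1>0$.

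By (B.13), with probability at least $\pi/8$ the event $E_1$ holds and $\mathbb P(T\le C_1\delta\mid\mathcal F)\ge\pi/8$. Whenever this happens,
$$\mathbb P(T<-\delta\mid\mathcal F)\ge\Phi\!\left(\Phi^{-1}(\pi/8)-\frac{C_1+1}{c_1}\right)=:c_2>0.$$
On $E_1$, the inequality $T<-\delta$ implies a false selection. Hence $\mathrm{IPFS}(\delta)\ge\pi c_2/8$, and we may take $\alpha_0=\pi c_2/16$. $\square$

### B.6 Proofs of the Rate Results

**Proof of Theorem 2.** In Lemma 4, put $\eta=h_J^\nu$. The cost is at most $C\eta^{-2-d/\beta}$ and the IOC is at most $C\eta$. Taking the largest $J$ for which this cost bound is at most $N$ proves (i).

The upper bounds in (ii) follow in the same way from Lemma 4 when $\nu<2$, where $\ell=h_J$, and from Lemma 6 when $\nu>2$. For the lower bounds, take the largest dyadic $u\le u_0$ for which $N$ meets the relevant budget condition of Lemma 7. Then
$$\mathrm{IOC}\ge u^\beta\,\mathrm{IPFS}(u^\beta)\ge\alpha_0u^\beta,$$
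and $u^\beta$ has the claimed order. $\square$

**Proof of Theorem 3.** For the lower bounds, let $u$ be the smallest dyadic number with $u^\beta\ge\rho$. Then $u\ge r$, $u^\beta\le4\rho$ and $\mathrm{IPFS}(\delta)\ge\mathrm{IPFS}(u^\beta)$. Lemma 7 gives both claims.

For the upper bounds, we first show that for $r>0$ and $0<t\le1$,
$$\mathbb P\{0<\Delta(z,x)\le tr^\beta\text{ for some }z\in\mathcal Z_r\}\le Ct.\tag{B.14}$$

Suppose $\nu<2$, and fix $z\in\mathcal Z_r$. By (B.1), there is $b=g_W$ with $\mathbb EW^2\le C$ such that $b(\cdot,x)$ equals $r^\nu$ at $z$ and vanishes at all other designs. Let $E_z=\{\Delta(z,x)\le tr^\nu\}$. The path $y+tb$ belongs to $E_z$ exactly when $z$ is optimal for $y$. Applying (B.2) twice,
$$\begin{aligned}\mathbb P\{0<\Delta(z,x)\le tr^\nu\}&=\mathbb E\big[1-e^{tW-t^2\mathbb EW^2/2};E_z\big]\\&\le t\,\mathbb E[e^{-W}+C;E_z]\\&\le Ct\,\mathbb P\{\Delta(z,x)\le2r^\nu\}.\end{aligned}$$
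A cell of side $r$ contains $2^p$ designs. Summing over $z$ and using Theorem 1 proves (B.14).

Suppose $\nu>2$. A design $z$ as in (B.14) differs from an optimal design by at least $r$ in some coordinate $i$. Lemma 5, with $\phi$ the identity and $\tau=tr$, gives $U\ge r$. Since $\mathbb EU\le Ctr$, Markov's inequality and a sum over $i$ prove (B.14).

If $\delta\ge\rho/2$, then $\mathrm{IPFS}(\delta)\le2\,\mathrm{IOC}/\rho$. Otherwise $r^\beta\ge\rho/2$, and (B.14) applies. In both cases, every rule satisfies
$$\mathrm{IPFS}(\delta)\le Ct+\frac{2\,\mathrm{IOC}}{t\rho},\qquad0<t\le1.$$

Take $t=c\alpha$, and let $h_J$ be the largest dyadic number with $h_J^\gamma\le c'\alpha^2\rho$, for small constants $c$ and $c'$. If $\nu>2$, then $h_J\ge c_\alpha r^{1/(\nu-1)}\ge qr$ once $\rho_0$ is small, so Procedure 2 is available. Lemma 4 for $\nu<2$ and Lemma 6 for $\nu>2$ give $\mathrm{IOC}\le Ch_J^\gamma$, and the SK rule can only lower this value. Thus the SK rule has $\mathrm{IPFS}(\delta)\le\alpha/2$.

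The static budget is at most $Ch_J^{-(2\nu+D)}$, and the expected sequential budget is at most $Ch_J^{-(2\nu+d)}$. Stop the sequential policy if it would exceed $2/\alpha$ times the latter bound. By Markov's inequality, this changes the outcome with probability at most $\alpha/2$. $\square$

**Proof of Proposition 1.** Form the piecewise interpolant $\tilde y_J$ of Procedure 2 on all cubes. It is defined for every $\nu>0$, and $h=h_J\asymp N^{-1/(2\nu+D)}$ fits the budget. By Lemma 1 and (B.6), its mean squared error is at most $Ch^{2\nu}$, and
$$\mathbb P\{\sup|\tilde y_J-y|>\delta/2\}\le Ch^{-D}e^{-c\delta^2h^{-2\nu}}.$$
The SK predictor has no larger mean squared error, and minimizing $\tilde y_J$ gives an IPFS no larger than the displayed probability. Both rates are thus attained.

For the converse, let $Z$ be uniform on $[0,1]^p$ and independent of everything else. Under any policy, the number $n$ of runs within distance $h$ of $(Z,X)$ has mean at most $Ch^{-2\nu}$. Apply (B.3) to a bump of height $h^\nu$ supported in that neighborhood. The posterior variance of $y(Z,X)$ is then at least $ch^{2\nu}/(1+nh^{2\nu})$, and Jensen's inequality proves (i).

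The same variance bound holds for $T=y(Z,X)-y(\hat z(X),X)$ when $|Z-\hat z(X)|>h$. Also $\mathbb E|T|\le C$. For large $N$, with probability at least $1/2$, the posterior mean of $T$ is therefore at most $C$ and its posterior variance is at least $ch^{2\nu}$. The normal tail gives
$$\mathrm{IPFS}(\delta)\ge\mathbb P(T<-\delta)\ge e^{-C_\delta h^{-2\nu}},$$
which proves (ii). $\square$
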